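\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\E}{E}

\title{Learning from Replayed Labels: A Trichotomy of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can keep labeling data long after it has been replaced. In the replay model of Dmitriev, Franck, Heinzler and Sanyal, an adversary may substitute, for any true label, the prediction of any hypothesis the learner has released. The optimal number of mistakes is known when the inputs are adversarial. For i.i.d.\ inputs and general classes it was left open, and even for halfplanes no sublinear bound was known.

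We show that the minimax number of mistakes in $T$ rounds is always $O(1)$, $\tilde\Theta(\sqrt T)$ or $\Theta(T)$, and that it is sublinear exactly when the VC dimension is finite. For VC dimension $d$ and large $T$, the worst-case rate is $\Theta(\sqrt{dT\log T})$, and linear separators attain it. Our learner builds on an idea of Amin, Bie, Kong, Syed and Vassilvitskii: labels that contradict the learner's own models serve as positive examples, and the rest of the stream serves as unlabeled data.
\end{abstract}

\section{Introduction}

Labels produced by a deployed model often end up in the training data of its successors. \citet{amin2026} study this loop when each label comes from the most recent model with a fixed probability, and from the true concept otherwise. They observe that a label which contradicts the model must be genuine. Finding the model's errors is therefore a problem of learning from positive and unlabeled examples (PU learning), and every VC class can be learned.

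\citet{dmitriev2025} consider a harsher loop, the \emph{replay setting}. Three features make it difficult:
\begin{itemize}\itemsep=0in
\item {\bf Persistence.} Every model ever released remains a possible source of labels.
\item {\bf Selection.} An adversary decides which labels are genuine. No share of genuine labels is promised, and the learner is charged only when it contradicts a correct label.
\item {\bf Irreversibility.} Once two released models disagree at a point, no later label at that point can be trusted.
\end{itemize}
For adversarial inputs, they show that the optimal mistake bound is governed by a parameter called the extended threshold dimension. This parameter is infinite even for thresholds on the line, so for most familiar classes one can only hope to learn from random inputs. There, their lower bound is at most logarithmic in the horizon $T$, and their upper bound requires the class to embed in an intersection-closed class of finite VC dimension. They leave the general case open, and conjecture that the lower bound is missing a factor that depends on the width of the class. For halfplanes, the known bounds are $\Omega(\log T)$ and the trivial bound $T$.

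We determine the rate for every class, up to a factor of $\sqrt{\log T}$ and constants depending on the class.

\subsection{Our Contributions}

\paragraph{A trichotomy.} With i.i.d.\ inputs, the minimax number of mistakes is bounded if the extended threshold dimension is finite, and linear if the VC dimension is infinite. In every other case it lies between $\sqrt T$ and $\sqrt{T\log T}$, up to constants (Theorem~\ref{thm:tri}). Both ends of this range occur.

\paragraph{Lower bounds.} An infinite extended threshold dimension forces $\Omega(\sqrt T)$ mistakes (Theorem~\ref{thm:chain}). The logarithmic lower bound is thus loose by a power of $T$, even for classes of width one. Linear separators in $\mathbb R^d$, $d\ge6$, force $\Omega(\sqrt{dT\log(T/d)})$ mistakes (Theorem~\ref{thm:linear}). Halfplanes force $\Omega(\sqrt T)$ mistakes even if the adversary must choose the source of each label before seeing the input (Proposition~\ref{prop:blind}). All of these bounds hold for randomized learners.

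\paragraph{Algorithms for all VC classes.} A simple deterministic learner makes $O(\sqrt{dT}\log T)$ expected mistakes on any class of VC dimension $d$, even if the target is chosen after the game (Theorem~\ref{thm:simple}). For a target fixed in advance and $T\ge 2^d$, a refinement makes $O(\sqrt{dT\log T})$ expected mistakes (Theorem~\ref{thm:sharp}). This matches the lower bound up to a universal constant.

\subsection{Related work}

\paragraph{Self-generated data.} Interest in training on model outputs grew out of work on model collapse \citep{shumailov2024}. The reduction of \citet{amin2026} invokes a PU learner \citep{liu2002,mansouri2025} whose positive examples must be i.i.d. Their rate has since been improved to the optimal one by \citet{nowicki2026}, and \citet{wang2026} allow the source of each label to be chosen adaptively. In these results only the latest model supplies labels, and the source is chosen without seeing the input. \citet{racca2026} study replay in language generation. The closest work to ours is that of \citet{dmitriev2025}. Remarks~\ref{rem:log} and~\ref{rem:trap} explain how our results bear on two of their statements.

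\paragraph{One-sided feedback.} In apple tasting \citep{helmbold2000}, only one of the two predictions produces feedback. Square-root rates appear there as well; see \citet{devale2026} for a recent classification. We take from \citet{chase2024} the device of \emph{raising} the weight of an expert whose warning goes unheeded. Their bounds are in terms of the Littlestone dimension. Moreover, an unchecked prediction costs at most one mistake in apple tasting, whereas under replay it can cost mistakes for the rest of the game.

\paragraph{Covers and abstention.} Building experts from the labelings of past inputs follows \citet{lazaric2009}. Trusting only the region where several consistent hypotheses agree appears in \citet{goldwasser2020}. Our refined experts are close in spirit to learners that abstain under adversarial injections \citep{goel2023,yu2026}. In particular, \citet{blanchard2026} also average a version-space potential over blocks of reference data, update only on errors, and make a leave-one-out bound uniform over version spaces.

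\section{Limits of Learning under Replay}

We first define the game and state the classification. We then give the lower bounds, which show what a successful algorithm has to guard against.

\subsection{Setup}

Let $F\subseteq\{0,1\}^{\CX}$ be a nonempty class. We make the usual measurability assumptions, which hold automatically for countable $\CX$, and we ignore computation. The learner knows $F$ and the horizon $T\ge3$. It does not know the distribution $D$ on $\CX$ or the target $f^*\in F$, both of which are fixed before play. Algorithm~\ref{alg:game} describes the game. Both players may randomize.

\begin{algorithm2e}[!ht]
\caption{Learning under replay with i.i.d.\ inputs \citep{dmitriev2025}\label{alg:game}}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
The learner releases $f_t:\CX\to\{0,1\}$, not necessarily in $F$\;
An input $x_t\sim D$ is drawn independently of the past\;
The adversary picks $y_t\in\{f^*(x_t),f_1(x_t),\dots,f_{t-1}(x_t)\}$\;
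The learner observes $(x_t,y_t)$\;
}
\end{algorithm2e}

\paragraph{Problem Statement.} The number of \emph{mistakes} is
\[
M=\sum_{t=1}^T\indic{y_t=f^*(x_t)\ne f_t(x_t)}.
\]
We wish to determine $M_T(F)=\inf\sup\E[M]$, where the infimum is over learners and the supremum is over $D$, $f^*$ and adversaries.

\paragraph{Two variants.} The general protocol of \citet{dmitriev2025} permits a \emph{late target}: the adversary names $f^*$ after round $T$, subject to every label having been legal. In the other direction, we call an adversary \emph{blind} if it picks one of the functions $f^*,f_1,\dots,f_{t-1}$ before $x_t$ is drawn and uses it to label $x_t$. We indicate which results extend to these variants.

\paragraph{Extended threshold dimension.} For $g:\CX\to\{0,1\}$, let $\CC_g$ consist of all intersections of nonempty collections of the sets $\{x:f(x)\ne g(x)\}$, $f\in F$. Its threshold dimension is the supremum of those $k$ for which there are points $z_1,\dots,z_k$ and sets $C_0,\dots,C_k\in\CC_g$ with $z_j\in C_i\iff j\le i$. The \emph{extended threshold dimension} $\tau(F)$ is the minimum of this quantity over $g$. The \emph{closure algorithm} departs from $g$ on the smallest set in $\CC_g$ containing every input whose observed label differed from $g$. \citet{dmitriev2025} prove that, with the best $g$, it makes at most $\tau(F)$ mistakes on every input sequence.

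\begin{theorem}\label{thm:tri}
Every class $F$ falls into exactly one of the following cases.
\begin{enumerate}\itemsep=0in
\item $\tau(F)<\infty$. Then $M_T(F)\le\tau(F)$.
\item $\tau(F)=\infty$ and the VC dimension is finite. Then $M_T(F)=\Omega(\sqrt T)$ and $M_T(F)=O(\sqrt{T\log T})$.
\item The VC dimension is infinite. Then $M_T(F)\ge T/4$.
\end{enumerate}
The same holds for a late target, with upper bound $O(\sqrt T\log T)$ in the second case.
\end{theorem}

\begin{proof}
The first case is the result just quoted. The second follows from Theorems~\ref{thm:chain}, \ref{thm:simple} and~\ref{thm:sharp} below. For the third, let $D$ be uniform on $2T$ shattered points, label them uniformly at random, and never replay. Each input is new with probability at least $1/2$, and a new input is misclassified with probability $1/2$. The bounds show that the first and third cases are disjoint. Lower bounds carry over to a late target, since that only strengthens the adversary.
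\end{proof}

\subsection{Selective Replay and Threshold Functions}

Consider the thresholds $\indic{x\ge z}$, with $D$ uniform on $k$ points and $f_1\equiv0$. By replaying $f_1$, the adversary can conceal any positive label. It reveals the points one at a time, from right to left, which takes about $k^2$ rounds. A learner that waits for each point to be revealed makes about $k$ mistakes. A learner that guesses ahead may pass the place where the adversary stops. It has then released both labels at a point whose true label it will never learn, and this costs about $T/k$ mistakes. The two costs balance at $k\approx\sqrt T$. Appendix~\ref{app:chain} carries out this argument for any class.

\begin{theorem}\label{thm:chain}
If $k\ge1$ is an integer with $k<\tau(F)$ and $4k^2+2\le T$, then $M_T(F)\ge(k-1)/64$.
\end{theorem}

\begin{corollary}\label{cor:thr}
For thresholds on $\mathbb R$, $M_T(F)=\Theta(\sqrt T)$.
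\end{corollary}

\begin{proof}
Every $g$ is constant on an infinite set, so $\tau(F)=\infty$. For the upper bound, run the closure algorithm with $g\equiv0$. The inputs on which it makes mistakes form a strictly decreasing subsequence of $x_1,\dots,x_T$. Such a subsequence of length $k$ exists with probability at most $\binom Tk/k!\le(e^2T/k^2)^k$, so the longest has expected length $O(\sqrt T)$.
\end{proof}

\begin{remark}\label{rem:log}
\citet{dmitriev2025} state an $O(\log T)$ bound for thresholds, and more generally whenever some $\CC_g$ has finite VC dimension. Their argument applies a PAC bound to the genuinely labeled examples. This is valid against a blind adversary, for which those examples are i.i.d. Corollary~\ref{cor:thr} shows that the bound fails when the choice to replay may depend on $x_t$, as their protocol allows.
\end{remark}

\subsection{Linear Separators}

Richer classes force an additional factor. Suppose the target is constant on a planar grid, except along one hidden line of mass $\varepsilon$. Many lines pass through each point, and the point is not safe to relabel until nearly all of them have been ruled out. This takes about $\varepsilon^{-1}\log(1/\varepsilon)$ rounds, while relabeling the grid sooner costs about $\varepsilon T$ mistakes. Linear separators can express $\Omega(d)$ independent copies of this problem.

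\begin{theorem}\label{thm:linear}
There are universal constants $c,C>0$ such that, for $d\ge6$ and $T\ge Cd$, the class $F$ of linear separators in $\mathbb R^d$ satisfies
\[
M_T(F)\ge c\sqrt{dT\log(T/d)}.
\]
\end{theorem}

The same method shows that making the adversary blind does not remove the square root, except for the classes in Remark~\ref{rem:log}. Both proofs are in Appendix~\ref{app:linear}.

\begin{proposition}\label{prop:blind}
If $\CC_g$ has infinite VC dimension for every $g$, then for every learner some blind adversary forces $\E[M]=\Omega(\sqrt T)$. This applies to halfplanes.
\end{proposition}

Together with Remark~\ref{rem:log} and Theorem~\ref{thm:simple}, this shows that against blind adversaries every VC class has rate $O(\log T)$ or $\tilde\Theta(\sqrt T)$.

\section{Learning VC Classes}

The closure algorithm changes a prediction only when the change is certain to be right. For halfplanes and inputs spread over a circle, this can mean memorizing points one at a time. Our learner makes changes that may be wrong, and uses unlabeled data to limit their mass.

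\subsection{Setup}

Throughout this section $F$ has VC dimension $d\ge1$, and
\[
\Lambda=\lceil\log_2(T+1)\rceil,\qquad \ell=d\Lambda .
\]
By Sauer's lemma, $F$ induces at most $2^\ell$ labelings on any sequence of at most $T$ points.

Our learner releases $f_t(x)=\indic{x\in G_t}$ for sets $\emptyset=G_1\subseteq G_2\subseteq\cdots$. Call round $t$ a \emph{correction} if $x_t\notin G_t$ and $y_t=1$. Such a label contradicts every released model, so $f^*(x_t)=1$. This is the certificate of \citet{amin2026}, and nesting the sets keeps it valid for all past models at once. We use no other labels. Every mistake is either a correction or a \emph{false positive}, meaning that $x_t\in G_t$ and $f^*(x_t)=0$.

Fix a warm-up length $m$. An \emph{expert} $e$ is a deterministic rule that, before each round $t>m$, uses the history to name a set $N_t^e\subseteq\CX$ of points it believes to be negative. We require $N^e_{t+1}\subseteq N^e_t$. The expert suffers a \emph{hit} in round $t>m$ if the round is a correction and $x_t\in N_t^e$. It suffers a \emph{miss} if $f^*(x_t)=0$ and $x_t\notin N_t^e$. Let $H_e$ and $K_e$ count its hits and misses.

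We use two standard estimates, proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be adapted to a filtration, and let $\mu_t$ be the mean of $\xi_t$ given the past. For $\lambda>0$, each of the inequalities $\sum\xi_t\le2\sum\mu_t+2\lambda$ and $\sum\mu_t\le2\sum\xi_t+2\lambda$ fails with probability at most $e^{-\lambda}$.
\end{lemma}

\begin{lemma}\label{lem:agree}
Let $1\le a\le b\le T$, and draw $b$ independent points from $D$. With probability at least $1-T^{-2}$, any two members of $F$ that agree on the first $a$ points disagree on at most $3\ell b/a$ of the $b$ points.
\end{lemma}

\subsection{A Simple Algorithm with Probation}

\begin{theorem}\label{thm:simple}
For every class of VC dimension $d$ there is a deterministic learner with $\E[M]=O(\sqrt{dT}\log T)$. The bound also holds for a late target.
\end{theorem}

We cannot pass the corrections to an ordinary PU learner, because the adversary selects them and because an erroneous update cannot be repaired later. The inputs, however, remain i.i.d.\ whatever the adversary does. We use them to measure a region before relabeling it.

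\paragraph{Algorithm.} The learner keeps a weight for each expert. A point is \emph{on probation} when the experts that call it negative hold less than a $\theta$ fraction of the weight. It is relabeled only after $B$ rounds on probation, which need not be consecutive. Whenever an input lands on a point on probation, the experts that call it negative have their weights doubled, regardless of the label. An expert that objects to a region of substantial mass therefore gains enough weight to stop the change. Algorithm~\ref{alg:prob} gives the details.

\begin{algorithm2e}[!ht]
\caption{Probation\label{alg:prob}}
\DontPrintSemicolon
\KwIn{Finite set of experts $\CE$, warm-up length $m$, parameter $L$.}
$\theta\gets\sqrt{L/T}$, \ $B\gets\lceil\sqrt{LT}\rceil$\;
$w(e)\gets1/|\CE|$ for all $e\in\CE$, \ $c(x)\gets0$ for all $x\in\CX$\;
Release $f_t\equiv0$ in rounds $1,\dots,m$\;
\For{$t=m+1,\dots,T$}{
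$G_t\gets\{x:c(x)=B\}$\;
$p_t(x)\gets\sum_e w(e)\indic{x\in N_t^e}\big/\sum_e w(e)$ for all $x$\;
$Q_t\gets\{x\notin G_t:p_t(x)<\theta\}$\;
Release $f_t(x)=\indic{x\in G_t}$ and observe $(x_t,y_t)$\;
\uIf{$x_t\in Q_t$}{double $w(e)$ for every $e$ with $x_t\in N_t^e$\;}
\ElseIf{round $t$ is a correction}{halve $w(e)$ for every $e$ with $x_t\in N_t^e$\;}
$c(x)\gets c(x)+1$ for all $x\in Q_t$\;
}
\end{algorithm2e}

\begin{lemma}\label{lem:prob}
Suppose $\ln(|\CE|T)\le L\le T$. With probability at least $1-3/T$, Algorithm~\ref{alg:prob} satisfies
\[
M\le m+K_e+(104L+10H_e)\sqrt{T/L}\qquad\text{for all }e\in\CE\text{ simultaneously.}
\]
This also holds for a late target.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $L=2\ell\Lambda$ and $m=\lceil\sqrt{LT}\rceil$. We show that $\E[M]=O(\sqrt{LT})$. This is trivial if $m\ge T$, so assume $m<T$, which gives $L\le T$. Consider the times $t_i=2^im<T$, $i\ge0$. There are at most $\Lambda$ of them.

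An expert consists of one index in $[2^\ell]$ for each $i$. After round $t_i$, it lists the labelings that $F$ induces on $x_1,\dots,x_{t_i}$, and selects the one with its index (or the last one, if the list is too short). It takes a hypothesis $h_i\in F$ with that labeling, by a fixed rule, and names
\[
N_t=\bigcap_{i:\,t_i<t}h_i^{-1}(0).
\]
Then $\ln(|\CE|T)\le\ell\Lambda+\Lambda\le L$.

Apply Lemma~\ref{lem:agree} for each $i$ with $a=t_i$, once with $b=\min(2t_i,T)$ and once with $b=T$. With probability at least $1-5/T$, all of these conclusions hold, along with that of Lemma~\ref{lem:prob}. Whichever $f^*$ is named, some expert $e$ has selected its labeling at every $t_i$. A hit of $e$ in $(t_i,2t_i]$ is a disagreement between $h_i$ and $f^*$, so $H_e\le6\ell\Lambda=3L$. A miss is a disagreement between some $h_i$ and $f^*$, so $K_e\le\sum_i3\ell T/t_i\le6\ell T/m$. Hence $M=O(\sqrt{LT})$ on this event. Its complement contributes at most $5$ to $\E[M]$.
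\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
All sums and counts are over rounds after $m$. Let $q$ count the rounds with $x_t\in Q_t$, let $q_e$ count those with $x_t\in Q_t\cap N_t^e$, and let $v_e$ count those with $x_t\in G_t\cap N_t^e$. These sets are determined before $x_t$ is drawn. By Lemma~\ref{lem:mart}, with probability at least $1-(2|\CE|+1)\exp(-L)\ge1-3/T$, we have for all $e$
\begin{align}
q&\le2\sum_tD(Q_t)+2L,\label{eq:q}\\
\sum_tD(Q_t\cap N_t^e)&\le2q_e+2L,\label{eq:qe}\\
v_e&\le2\sum_tD(G_t\cap N_t^e)+2L.\label{eq:ve}
\end{align}
This event does not refer to $f^*$, and the rest of the proof is deterministic. We will use $\theta\le1$, $L\le B\le2L/\theta$ and $T/B\le1/\theta$.

\emph{Few inputs land on probation.} Each point belongs to at most $B$ of the sets $Q_t$. So $\sum_tD(Q_t)\le B$, and \eqref{eq:q} gives $q\le4B\le8L/\theta$.

\emph{There are few corrections.} Let $\rho$ count the corrections with $x_t\notin Q_t$. In each of them $p_t(x_t)\ge\theta$, so the total weight is multiplied by at most $1-\theta/2$. When $x_t\in Q_t$, it is multiplied by at most $1+\theta$. Comparing the final weight of $e$ with the final total gives
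\[
2^{q_e-H_e}/|\CE|\le\exp(\theta q-\theta\rho/2).
\]
Taking logarithms,
\begin{equation}\label{eq:pot}
q_e\ln2+\theta\rho/2\le9L+H_e.
\end{equation}
The number of corrections is therefore at most $q+\rho\le(26L+2H_e)/\theta$.

\emph{There are few false positives.} A point of $G_t\cap N_t^e$ belonged to $Q_s$ in $B$ rounds $s<t$. It also belonged to $N_s^e$ in those rounds, because the expert's sets shrink. By \eqref{eq:qe} and \eqref{eq:pot},
\[
B\cdot D(G_t\cap N_t^e)\le\sum_sD(Q_s\cap N_s^e)\le2q_e+2L\le38L+4H_e .
\]
Substituting into \eqref{eq:ve} gives $v_e\le(78L+8H_e)/\theta$. Every false positive is either counted by $v_e$ or is a miss of $e$. Adding the warm-up rounds, the corrections and the false positives proves the lemma.
\end{proof}

\subsection{Experts that Learn from Corrections}

The experts above guess a new labeling about $\log T$ times, and each guess adds $\ell$ to $L$. To reach the optimal rate we let them repair their own errors.

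\begin{theorem}\label{thm:sharp}
For every class of VC dimension $d$ there is a deterministic learner with
\[
\E[M]=O\left(\sqrt{dT\log T\left(1+\tfrac{\log d}{\log\log T}\right)}\right).
\]
In particular, $M_T(F)=O(\sqrt{dT\log T})$ for $T\ge2^d$. The constants are universal.
\end{theorem}

Lemma~\ref{lem:prob} charges much less for a miss than for a hit. An expert can therefore stop calling a point negative whenever a correction there would teach it little, provided such points have small mass. Recognizing them requires a supply of unlabeled data. While that supply accumulates, we use the following classical predictor.

\begin{lemma}[One-inclusion predictor \citep{haussler1994}]\label{lem:oig}
For a class $F$ of VC dimension $d$ there is a deterministic learning rule with the following property. For any $D$ and $f^*\in F$, its output $h$ on $t$ independent examples labeled by $f^*$ satisfies $\E[D(h\ne f^*)]\le d/(t+1)$.
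\end{lemma}

\paragraph{Algorithm.} We run Algorithm~\ref{alg:prob} with new experts, which work in two stages.

\emph{Schedule:} Let
\[
m=\lceil\sqrt{\ell T}\rceil,\qquad n=\ell m,\qquad R=96\ell\Lambda,\qquad t^*=n+1+Rn .
\]
Let $t_i=m\Lambda^i$, and let $I$ be the least index with $t_I\ge t^*$. Since $t^*/m\le98d^2\Lambda^3$ and $\Lambda\ge2$, we have $I=O(1+\log d/\log\Lambda)$. Steps scheduled after the end of the game are omitted.

\emph{First stage:} After round $t_i$, for $0\le i<I$, the expert guesses a labeling of $x_1,\dots,x_{t_i}$ by an index in $[2^\ell]$, as before. It lets $h_i$ be the one-inclusion predictor trained on that labeling. For $m<t\le t^*$ it names $N_t=\bigcap_{i:\,t_i<t}h_i^{-1}(0)$.

\emph{Second stage:} Split the first $t^*$ inputs into a block $S$ of length $n+1$ and blocks $U_1,\dots,U_R$ of length $n$. With one further index, the expert guesses a labeling of $S$. Let $V_0$ be the set of members of $F$ with that labeling. For $V\subseteq F$, write $V[x]=\{f\in V:f(x)=1\}$, let $\pi(V,U)$ be the number of labelings that $V$ induces on $U$, and put
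\[
N(V)=\left\{x:\ \pi(V[x],U_i)\le\tfrac12\pi(V,U_i)\text{ for at least $R/2$ indices }i\right\}.
\]
The expert starts with $V=V_0$. In each round $t>t^*$ it names $N_t=N_{t-1}\cap N(V)$, and if it is hit, it replaces $V$ by $V[x_t]$.

\begin{lemma}\label{lem:experts}
Let $e$ be an expert all of whose guesses agree with $f^*$. Against any adversary, $\E[H_e]\le(I+2)\ell$ and $\E[K_e]=O(\sqrt{\ell T})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
There are at most $2^{(I+1)\ell}$ experts, so $L=(I+2)\ell$ satisfies $L\ge\ln(|\CE|T)$. We need $\E[M]=O(\sqrt{LT})$, and may assume $L\le T$ and $m<T$. The identity of the expert in Lemma~\ref{lem:experts} is random, but Lemma~\ref{lem:prob} holds for all experts at once. Hence
\[
\E[M]\le m+\E[K_e]+(104L+10\E[H_e])\sqrt{T/L}+3=O(\sqrt{LT}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
Let $N^*=\{x:f^*(x)=0\}$. The set $N_t$ named by $e$ is determined by $f^*$ and the history before round $t$. As these sets shrink,
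\begin{equation}\label{eq:miss}
\E[K_e]\le T\cdot\E[D(N^*\setminus N_T)].
\end{equation}

\emph{The first stage.} By Lemma~\ref{lem:oig}, $\E[D(h_i\ne f^*)]\le d/t_i$. The expected number of first-stage hits in $(t_i,t_{i+1}]$ is thus at most $t_{i+1}d/t_i=\ell$, for a total of $I\ell$. The expected mass that this stage removes from $N^*$ is at most $\sum_id/t_i\le2d/m$. If $t^*\ge T$ we are done, so assume $t^*<T$.

\emph{Hits in the second stage.} Corrections are genuine, so $f^*\in V$ at all times. The potential $\sum_{i=1}^R\log_2\pi(V,U_i)$ therefore lies in $[0,R\ell]$. None of its terms ever increases. At a hit we have $x_t\in N(V)$, so at least $R/2$ terms each drop by at least $1$. Hence there are at most $2\ell$ hits, which proves the bound on $\E[H_e]$.

\emph{One class and one block.} For a fresh sample $Z$ of $n+1$ points, let $s(Z)$ be the largest number of positions of $Z$ at which a member of $V_0$ disagrees with $f^*$. Put $\eta=\E[s(Z)\mid S]/(n+1)$. Lemma~\ref{lem:agree}, applied to $S$ followed by $Z$, gives $\E[s(Z)]\le6\ell+1$. Thus $\E[\eta]\le7\ell/n$.

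Fix $S$ and a nonempty class $V\subseteq V_0$, and define
\[
\beta(V,U)=D\left\{x\in N^*:\pi(V[x],U)>\tfrac12\pi(V,U)\right\}.
\]
We claim that $\E_{U\sim D^n}[\beta(V,U)]\le4\eta$. Draw $Z=(U,x)\sim D^{n+1}$. Call a position of $Z$ \emph{contested} if more than a quarter of the labelings that $V$ induces on $Z$ disagree with $f^*$ there. Each labeling has at most $s(Z)$ disagreements, so at most $4s(Z)$ positions are contested. By exchangeability, the last position is contested with probability at most $4\eta$. Now $V$ induces at most $2\pi(V,U)$ labelings on $Z$, and exactly $\pi(V[x],U)$ of them end in $1$. So the last position is contested whenever $x$ lies in the set defining $\beta(V,U)$. This proves the claim.

\emph{All classes the adversary can reach.} The adversary sees the blocks, so the expert's class $V$ may depend on them. Condition on $S$ and on all inputs after round $t^*$. Let $\CV$ be the family of nonempty classes obtained from $V_0$ by imposing the label $1$ on at most $2\ell$ of those later inputs. Under this conditioning $\CV$ is fixed, and $U_1,\dots,U_R$ are still independent samples from $D^n$. Moreover, $|\CV|\le(T+1)^{2\ell}\le2^{2\ell\Lambda}$, and $\CV$ contains every class the expert uses.

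Call block $i$ \emph{bad} for $V$ if $\beta(V,U_i)>32\eta$. By the claim and Markov's inequality, this has probability at most $1/8$. By Hoeffding's inequality, more than $R/4$ blocks are bad for $V$ with probability at most $\exp(-R/32)=\exp(-3\ell\Lambda)$. So with probability at least $1-1/T$, every $V\in\CV$ has at most $R/4$ bad blocks.

On that event, take $V\in\CV$. Each $x\in N^*\setminus N(V)$ lies in the set defining $\beta(V,U_i)$ for more than $R/2$ blocks, and at least $R/4$ of these are not bad. Consequently
\[
D(N^*\setminus N(V))\le\frac{R\cdot32\eta}{R/4}=128\eta .
\]
The expert uses at most $2\ell+1$ classes, so
\[
\E[D(N^*\setminus N_T)]\le\frac{2d}m+128(2\ell+1)\frac{7\ell}{n}+\frac1T=O\left(\frac\ell m\right).
\]
With \eqref{eq:miss}, this gives $\E[K_e]=O(\sqrt{\ell T})$.
\end{proof}

\paragraph{Discussion.} Our learners need no information about how often labels are genuine. They do use the horizon, which sets the mass of irreversible errors they can afford.

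\begin{remark}\label{rem:trap}
\citet{dmitriev2025} say that a point is in the trap region if the learner has released both labels there while its true label is still undetermined. They state that sublinear error requires this region to be empty. An adversary that chooses inputs can indeed exploit a single such point. With i.i.d.\ inputs and a known horizon, however, the requirement does not hold. Algorithm~\ref{alg:prob} relabels undetermined points, and it is enough that the wrongly relabeled ones have small mass.
\end{remark}

\section{Conclusion}

With i.i.d.\ inputs and a known horizon, the classes that admit sublinear mistake bounds under replay are exactly the VC classes. Unless the extended threshold dimension is finite, the cost is about $\sqrt T$ mistakes. For large $T$, the worst case over VC dimension $d$ is $\Theta(\sqrt{dT\log T})$.

Some logarithmic questions remain. We do not know whether Theorem~\ref{thm:sharp} extends to a late target, whether $\sqrt{dT\log(T/d)}$ is the right rate when $d$ is large relative to $T$, or which classes have rate exactly $\Theta(\sqrt T)$. It would also be useful to have an efficient learner for linear separators in high dimension.

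\begin{thebibliography}{99}

\bibitem[Amin et~al.(2026)]{amin2026}
K.~Amin, A.~Bie, W.~Kong, U.~Syed, and S.~Vassilvitskii.
Learning from synthetic data: Limitations of ERM.
In \emph{ALT}, 2026. arXiv:2601.15468.

\bibitem[Blanchard et~al.(2026)]{blanchard2026}
M.~Blanchard, E.~Edelman, S.~Goel, S.~Narayanan, and J.~Yu.
Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections.
arXiv:2611.28579, 2026.

\bibitem[Chase and Mehalel(2024)]{chase2024}
Z.~Chase and I.~Mehalel.
Deterministic apple tasting.
arXiv:2410.10404, 2024.

\bibitem[Devale et~al.(2026)]{devale2026}
T.~Devale, R.~Phillips, and A.~Ramaswami.
Self-directed apple tasting.
arXiv:2611.06677, 2026.

\bibitem[Dmitriev et~al.(2025)]{dmitriev2025}
D.~Dmitriev, H.~E. Franck, C.~Heinzler, and A.~Sanyal.
Learning in an echo chamber: Online learning with replay adversary.
arXiv:2509.25135, 2025.

\bibitem[Goel et~al.(2023)]{goel2023}
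S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty.
Adversarial resilience in sequential prediction via abstention.
In \emph{NeurIPS}, 2023.

\bibitem[Goldwasser et~al.(2020)]{goldwasser2020}
S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser.
Beyond perturbations: Learning guarantees with arbitrary adversarial test examples.
In \emph{NeurIPS}, 2020.

\bibitem[Hanneke(2024)]{hanneke2024}
S.~Hanneke.
The star number and eluder dimension: Elementary observations about the dimensions of disagreement.
In \emph{COLT}, 2024.

\bibitem[Haussler et~al.(1994)]{haussler1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Helmbold et~al.(2000)]{helmbold2000}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
Apple tasting.
\emph{Information and Computation}, 161(2):85--139, 2000.

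\bibitem[Lazaric and Munos(2009)]{lazaric2009}
A.~Lazaric and R.~Munos.
Hybrid stochastic-adversarial on-line learning.
In \emph{COLT}, 2009.

\bibitem[Liu et~al.(2002)]{liu2002}
B.~Liu, W.~S. Lee, P.~S. Yu, and X.~Li.
Partially supervised classification of text documents.
In \emph{ICML}, 2002.

\bibitem[Mansouri and Ben-David(2025)]{mansouri2025}
F.~Mansouri and S.~Ben-David.
Learning from positive and unlabeled examples: Finite size sample bounds.
In \emph{NeurIPS}, 2025.

\bibitem[Nowicki and Eve(2026)]{nowicki2026}
M.~Nowicki and Eve.
Minimax-optimal all-round recursive PAC learning.
Zenodo, doi:10.5281/zenodo.24951372, 2026.

\bibitem[Racca et~al.(2026)]{racca2026}
G.~Racca, M.~Valko, and A.~Sanyal.
Language generation with replay: A learning-theoretic view of model collapse.
arXiv:2603.11784, 2026.

\bibitem[Shumailov et~al.(2024)]{shumailov2024}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal.
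AI models collapse when trained on recursively generated data.
\emph{Nature}, 631:755--759, 2024.

\bibitem[Wang and Zhang(2026)]{wang2026}
S.~Wang and X.~Zhang.
When does self-consuming training match the clean PAC rate?
arXiv:2612.20411, 2026.

\bibitem[Yu and Blanchard(2026)]{yu2026}
J.~Yu and M.~Blanchard.
Distribution-free sequential prediction with abstentions.
arXiv:2602.17918, 2026.

\end{thebibliography}

\appendix

\section{Lower Bound Proofs}

In each proof we fix a learner and draw the target at random before the game, independently of the inputs and of the learner's coins. By averaging, the bound then holds for some fixed target. The \emph{transcript} consists of the learner's coins and the labeled examples.

\subsection{Threshold Patterns}\label{app:chain}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Choose $g$ so that $\Pr[f_1(x)=g(x)]\ge1/2$ for every $x$. The threshold dimension of $\CC_g$ is at least $k+1$. Call the witnessing points $z_0,\dots,z_k$. Some set in $\CC_g$ contains all of them, so some $h\in F$ differs from $g$ on all of them. For $j\in[k]$, some set in $\CC_g$ contains $z_0,\dots,z_{j-1}$ and omits $z_j$. One of the sets in its defining intersection does the same. This gives $h_j\in F$ that agrees with $h$ on $z_0,\dots,z_{j-1}$ and disagrees with it at $z_j$.

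Let $D(z_0)=1/2$ and $D(z_j)=1/(2k)$ for $j\in[k]$. Draw $J$ uniformly from $[k]$, and let an independent fair bit $\sigma$ decide whether $f^*=h$ or $f^*=h_J$. Divide rounds $2,\dots,2k^2+1$ into $k$ blocks of length $2k$. In block $j$, the adversary shows $h(z_j)$ if $j<J$ and $x_t=z_j$, and otherwise replays $f_1$. The shown label $h(z_j)$ is true for both values of $\sigma$. At least $T/2$ rounds remain after the last block. In each of them the adversary shows a uniformly random element of the set $\{f_1(x_t),\dots,f_{t-1}(x_t)\}\subseteq\{0,1\}$.

Condition on $x_1=z_0$, which has probability $1/2$. The first label is then $h(z_0)$, so $\sigma$ is independent of the pair formed by $J$ and the transcript. Also, the transcript up to the first appearance of $z_j$ in block $j$, excluding its label, has the same law for all values $J\ge j$. Under this law, consider the event that $z_j$ appears in block $j$ and $f_1(z_j)=g(z_j)$. It has probability at least $(1-1/e)/2\ge1/4$. Split this probability as $a_j+b_j$, according to whether the prediction at the first appearance is $h(z_j)$ or $g(z_j)$, respectively.

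If $J>j$, the second outcome is a mistake. If $J=j$, the first outcome makes both labels available at $z_j$. Each round after the last block is then a mistake with probability at least $\frac1{2k}\cdot\frac12\cdot\frac12$. The three factors are for $x_t=z_j$, for $y_t\ne f_t(z_j)$, and for $\sigma$ making $y_t$ the true label. These rounds contribute at least $T/(16k)\ge k/4$ expected mistakes. Therefore
\[
\E[M\mid x_1=z_0]\ge\sum_{j=1}^k\left[\Big(1-\frac jk\Big)b_j+\frac1k\cdot\frac k4\,a_j\right]
\ge\frac1{16}\sum_{j=1}^k\Big(1-\frac jk\Big)=\frac{k-1}{32}.
\]
Multiplying by $\Pr[x_1=z_0]=1/2$ proves the theorem.
\end{proof}

\subsection{Hidden Exceptions}\label{app:linear}

\begin{lemma}\label{lem:hide}
Let $D$ be uniform on a finite set $Z$, and let $h:Z\to\{0,1\}$ satisfy $\Pr[f_1(z)\ne h(z)]\ge1/2$, over $z\sim D$ and the learner's coins. Fix $1\le n\le T/2$, a random target, and an adversary for the first $n$ rounds. Suppose that for each $z\in Z$ there are events $A_z,A'_z$, determined by the draw of the target, such that:
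\begin{enumerate}\itemsep=0in
\item[(a)] $\Pr[A_z]\ge1/2$ and $f^*(z)=h(z)$ on $A_z$, while $\Pr[A'_z]\ge p>0$ and $f^*(z)\ne h(z)$ on $A'_z$;
\item[(b)] on $A_z$, given any history and $x_t=z$ with $t\le n$, the true label is shown with probability at least $1/2$;
\item[(c)] the laws of the $n$-round transcript given $A_z$ and given $A'_z$ are within total variation distance $1/4$.
\end{enumerate}
Then the adversary can continue blindly so that $\E[M]\ge\min(n,pT)/16$.
\end{lemma}

\begin{proof}
After round $n$, the adversary draws $s$ uniformly from $[n]$. In each later round it replays $f_1$ or $f_s$, according to a fresh fair coin. This does not involve the target, so (c) extends to the whole transcript together with $s$.

Let $u$ be independent and uniform on $\{n+1,\dots,T\}$. Given $A_z$, split the event $f_1(z)\ne h(z)$ into three parts:
\[
f_s(z)\ne h(z);\qquad f_s(z)=h(z)\ne f_u(z);\qquad f_s(z)=h(z)=f_u(z).
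\]
Let their probabilities be $a_z,b_z,c_z$. Since $f_1$ is independent of the target, $\sum_zD(z)(a_z+b_z+c_z)\ge1/2$.

We count expected mistakes at $z$. By (a) and (b), the first $n$ rounds contribute at least $nD(z)a_z/4$. In the second and third parts $f_1(z)\ne f_s(z)$, so a replayed label at $z$ is correct with probability $1/2$. The later rounds thus contribute at least $TD(z)b_z/8$ on $A_z$, and, by (c), at least $pTD(z)\max(c_z-1/4,0)/4$ on $A'_z$. The events $A_z,A'_z$ are disjoint, so $p\le1/2$. Summing over $z$,
\[
\E[M]\ge\frac{\min(n,pT)}4\sum_zD(z)\Big(a_z+b_z+c_z-\frac14\Big)\ge\frac{\min(n,pT)}{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $r=\lfloor d/6\rfloor$, and let $a$ be the largest integer with $ra^4\ln a\le T$. By taking $C$ large, we may assume that $a$ exceeds any given constant. We use $r$ copies of the standard point--line grid from incidence geometry. Let $Z=[r]\times[a]\times[a^2]$. In each copy, consider the $2a^3$ lines $v=\lambda u+\nu$ with $\lambda\in[a]$ and $\nu\in\{1-a^2,\dots,a^2\}$. Every point of that copy lies on exactly $a$ of them, one for each slope. Under the uniform distribution $D$ on $Z$, a point has mass $1/(ra^3)$ and a line has mass at most $\varepsilon=1/(ra^2)$.

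Embed $(i,u,v)$ in $\mathbb R^d$ by writing $(1,u,v,u^2,uv,v^2)$ in the $i$th group of six coordinates, and zeros elsewhere. Choose a bit $b$ with $\Pr[f_1(z)\ne b]\ge1/2$ for $z\sim D$, and let $h\equiv b$. Independently for each copy, choose no line with probability $1/2$, and a uniformly random line otherwise. The target equals $1-b$ on the chosen lines and $b$ elsewhere. A linear separator realizes this labeling: in each copy use the polynomial $(v-\lambda u-\nu)^2-1/2$, or the constant $1$ if there is no line, and choose the overall sign according to $b$.

Let $n=\lfloor\frac12ra^2\ln a\rfloor\le T/2$. In rounds $2,\dots,n$ the adversary draws a fair bit $\kappa_t$ and sets $\omega_t=\kappa_t\indic{f^*(x_t)=b}$. It shows the true label $b$ if $\omega_t=1$, and replays $f_1$ otherwise. Let $A_z$ be the event that the copy containing $z$ has no line, and $A'_z$ the event that its line passes through $z$. Conditions (a) and (b) of Lemma~\ref{lem:hide} hold with $p=1/(4a^2)$.

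To check (c), fix the learner's coins and the choices in the other copies. The transcript is then a function of $(x_1,y_1)$ and $(x_t,\omega_t)_{2\le t\le n}$. Under $A'_z$, replace $y_1$ by the value it would have without the line through $z$. This changes the law by at most $\varepsilon$ in total variation. Afterwards $(x_1,y_1)$ is independent of the other pairs, and has the same law as under $A_z$. For the other pairs, the likelihood ratio of a line $N$ against no line is
\[
\Phi_N=\prod_{t=2}^n\big(1+\indic{x_t\in N}(1-2\omega_t)\big).
\]
Under $A_z$, the bit $\omega_t$ is fair whenever $x_t$ is in this copy. Hence $\E[\Phi_N\Phi_{N'}\mid A_z]=(1+D(N\cap N'))^{n-1}$. Two independent uniform lines through $z$ coincide with probability $1/a$, and otherwise meet only at $z$. The $\chi^2$ divergence of the mixture over lines through $z$ from the law under $A_z$ is therefore at most
\[
\frac{\exp(n\varepsilon)}a+\exp\Big(\frac n{ra^3}\Big)-1\le a^{-1/2}+a^{1/(2a)}-1 .
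\]
This bound and $\varepsilon$ both tend to $0$ as $a$ grows, uniformly in $r$. Total variation is at most the square root of the $\chi^2$ divergence, so (c) holds for large $a$.

Since $pT\ge\frac14ra^2\ln a$, Lemma~\ref{lem:hide} gives $\E[M]=\Omega(ra^2\ln a)$. By maximality, $ra^4\ln a=\Theta(T)$ and $\ln a=\Theta(\log(T/r))$. Thus $ra^2\ln a=\Theta(\sqrt{rT\log(T/r)})$, and $r=\Theta(d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Assume $T\ge16$ and let $k=\lceil\sqrt T\rceil$. Choose $g$ as in the proof of Theorem~\ref{thm:chain}, and let $Z=\{z_1,\dots,z_k\}$ be shattered by $\CC_g$. As in that proof, there is $h\in F$ that differs from $g$ throughout $Z$, and there are $h_j\in F$ that differ from $h$ on $Z$ exactly at $z_j$. (This link between intersections and star sets appears in \citet{hanneke2024}.) Let the target be $h$ with probability $1/2$, and each $h_j$ with probability $p=1/(2k)$. Show true labels for $n=\lfloor k/4\rfloor$ rounds. The transcripts under $h$ and $h_j$ coincide unless $z_j$ is drawn, which has probability at most $1/4$. Lemma~\ref{lem:hide} applies with $A_{z_j}=\{f^*=h\}$ and $A'_{z_j}=\{f^*=h_j\}$, and gives $\E[M]=\Omega(\sqrt T)$. The adversary is blind throughout.

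For halfplanes, any $g$ is constant on infinitely many points of a circle. Take a finite set of them. Halfplanes realize both constant labelings of this set, and separate any one of its points from the rest. Taking intersections shows that $\CC_g$ shatters it.
\end{proof}

\section{Omitted Calculations}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Given the past, $\exp(\xi_t)$ has mean $1+(e-1)\mu_t\le\exp(2\mu_t)$, and $\exp(-\xi_t)$ has mean $1-(1-1/e)\mu_t\le\exp(-\mu_t/2)$. So $\exp(\sum_{s\le t}(\xi_s-2\mu_s))$ and $\exp(\sum_{s\le t}(\mu_s/2-\xi_s))$ are supermartingales starting at $1$. Apply Markov's inequality to each at $t=T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Condition on the multiset of the $b$ points, so that their order is uniformly random. There are at most $4^\ell$ pairs of labelings induced by $F$. If a pair differs in more than $3\ell b/a$ places, the first $a$ points avoid all of these places with probability at most $\exp(-3\ell)$. A union bound gives failure probability at most $4^\ell\exp(-3\ell)\le4^{-\ell}\le T^{-2}$.
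\end{proof}

\end{document}
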